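# Optimal specification testing under general distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a specification test depends on the law of the regressors, yet most optimality theory assumes a regular density. We determine, up to constants, the minimax separation rate for testing a finite-dimensional model of a conditional mean against Hölder alternatives. The result holds for every distribution on $\mathbb R^q$, every sample size and every smoothness $s>0$. The squared rate is the minimum over $N$ of $\sqrt N/n$ plus the $N$-point quantization error of the regressors of order $2s$. A single test can attain this rate simultaneously for all distributions on a cube if and only if $s\ge q/4$, and we construct such a test. The usual kernel-weighted statistic misses the rate by a power of $n$, whatever the bandwidth, under singular contamination and under multifractal self-similar laws.

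## 1. Introduction

Many tests of a parametric regression model sum products of residuals at nearby design points [11, 22]. How many such pairs there are, and where they lie, is decided by the law $F$ of the regressors. This law may have a density, put mass on points or subspaces, live on a fractal, or mix these features.

Kankanala and Zinde-Walsh [15] studied the kernel-weighted statistic without assuming a density. Their analysis rests on the expected small ball probability

$$r(h)=\mathbb E\,F(B(X,h)),$$

where $B(x,h)$ is the cube of radius $h$ centred at $x$. They proved a Gaussian null limit for a large class of laws with singular components. They also showed that a fixed drift of size $n^{-1/2}r(h)^{-1/4}$ can be detected if it charges the most singular part of $F$.

That describes one statistic along one direction at a time. We ask the underlying question. *For a given $F$, how small a misspecification can any test detect, and must the test know $F$?*

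The answer to the first part is a formula. Let the drift be $s$-Hölder with constant $L$, and measure its distance from the model in $L^2(F)$. Define

$$V_N(F)=\inf_{1\le |Z|\le N}\mathbb E\big[1\wedge L^2\operatorname{dist}(X,Z)^{2s}\big],\qquad \Phi_n(F)=\inf_{N\ge1}\Big\{V_N(F)+\frac{\sqrt N}{n}\Big\},\tag{1}$$

where $Z$ ranges over finite subsets of $\mathbb R^q$. Theorem 3.2 shows that the minimax separation distance $\rho_n(F)$ satisfies

$$\rho_n(F)^2+n^{-1}\asymp\Phi_n(F).$$

There is no condition on $F$, and the constants do not depend on $F$, $n$ or $L$. The relevant dimension of the regressors is therefore a quantization dimension. It varies with $s$, and in general differs from both the Hausdorff dimension and the exponent of $r(h)$.

The answer to the second part is a threshold. Theorem 3.5 gives a test that does not use $F$ and attains $\Phi_n(F)$ at every $F$ on a cube when $s\ge q/4$. Theorem 3.6 shows that no test can do so when $s<q/4$. Theorem 3.8 then returns to the kernel statistic. Singular contamination improves its power in some directions, but makes its uniform rate strictly worse.

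For regular densities the rate $n^{-2s/(4s+q)}$ is classical [10, 12, 13, 14]. Guerre and Lavergne [10] established it for specification testing when $s\ge q/4$. The lower bound technique for rougher functions is developed in [19]. Later work treats rough design densities [2], smoothness classes warped by the design [4], spectral regularization [21], and density testing on low-dimensional surfaces [1]. Closest in aim are the local minimax rates for testing a given smooth density [3, 7]. To our knowledge, none of these gives the rate for an arbitrary law of the regressors.

Several of our tools are borrowed. Random sign mixtures are due to Ingster [13], and we use them with binary responses as in [19]. Projection U-statistics come from Laurent [18]. Local bandwidths defined by small ball probabilities appear in pointwise estimation [8]. Partitions that equalize mass times a power of the diameter are standard in quantization and adaptive approximation [9, 16, 17].

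Section 2 gives the framework. Section 3 contains the results, and Section 4 discusses their limits. Proofs omitted from the main text are in the supplement.

## 2. Framework and assumptions

We observe $n\ge2$ copies of $(X,Y)\in\mathbb R^q\times\mathbb R$, where $X\sim F$ and $Y=\bar g(X)+u$. The null hypothesis is

$$H_0:\quad \bar g=g(\cdot,\theta_0)\ \text{ for some }\theta_0\in\Theta .$$

### 2.1. Notation

Distances in $\mathbb R^q$ are taken in the infinity norm, and $B(x,h)$ is closed. We write $\|\cdot\|$ for the norm of $L^2(F)$ and $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The Frobenius and operator norms are $\|\cdot\|_{\rm Fr}$ and $\|\cdot\|_{\rm op}$.

Fix $s,L>0$ and put $m=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of the functions $\delta\in C^m(\mathbb R^q)$ with $\sup|\delta|\le1$ whose partial derivatives of order $m$ are $(s-m)$-Hölder with constant $L$. Set

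$$\ell(h)=1\wedge L^2h^{2s},\qquad\text{so that}\qquad \ell(bh)\le b^{2s}\ell(h)\ \text{ for }b\ge1 .$$

Fix a smooth $\psi:\mathbb R^q\to[0,1]$ that equals one on $B(0,1/4)$ and is supported in the interior of $B(0,1/2)$.

The error level $\alpha\in(0,1/2)$ is fixed. The letters $c,C$ denote positive constants that depend only on $(q,s,p,\alpha)$, with $p$ as in Assumption 2. In asymptotic statements about a fixed $F$ or $L$, implied constants may also depend on these.

### 2.2. Assumptions

**Assumption 1.** The observations are i.i.d., with $\mathbb E(u\mid X)=0$ and $\mathbb E(u^2\mid X)\le1$.

**Assumption 2.** The model is $g(x,\theta)=\sum_{a=1}^p\theta_aw_a(x)$, where the $w_a$ are Borel functions bounded by one and $\Theta\subseteq[-1,1]^p$ is non-empty.

The unit bounds are normalizations. The conditional law of $u$ is unknown and may vary arbitrarily with $X$. The functions $w_a$ need not be smooth or linearly independent on the support of $F$. The case $p=0$ is the hypothesis $\bar g=0$.

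The alternative at distance $\rho$ is

$$H_1(\rho):\quad \bar g=g(\cdot,\theta_0)+\delta,\quad\theta_0\in\Theta,\quad \delta\in\mathcal H(s,L),\quad \inf_{\theta\in\Theta}\|\bar g-g(\cdot,\theta)\|\ge\rho .$$

A test **separates at $(F,\rho)$** if, when $X\sim F$, both of its error probabilities are at most $\alpha$, uniformly over $H_0$, $H_1(\rho)$ and the error laws in Assumption 1. Let $\rho_n(F)$ be the infimum of the $\rho$ for which such a test exists. In this definition the test may depend on $F$.

We will repeatedly use the representation

$$f_\theta:=\bar g-g(\cdot,\theta)=\sum_{a=0}^p\nu_aw_a,\qquad w_0=\delta,\quad \nu_0=1,\quad |\nu_a|\le2,\tag{2}$$

where $\delta=0$ under $H_0$.

## 3. Main results

Section 3.1 relates small ball probabilities to quantization. Section 3.2 derives the minimax rate, and Section 3.3 evaluates it. Section 3.4 treats unknown $F$. Section 3.5 examines the kernel statistic.

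### 3.1. Local bandwidths and quantization

For $t\in(0,1)$ define

$$h_t(x)=\min\{h\ge0:\ell(h)F(B(x,h))\ge t\},\qquad J(t)=\mathbb E\,\ell(h_t(X)),$$

and

$$\Psi_n(F)=\inf_{0<t<1}\Big\{J(t)+\frac1{n^2t}\Big\}.$$

The map $h\mapsto\ell(h)F(B(x,h))$ is non-decreasing, right-continuous and tends to one. So $h_t(x)$ exists, and it is at least $(t/L^2)^{1/(2s)}$. Since $B(x,h)\subseteq B(y,h+\|x-y\|_\infty)$, the function $h_t$ is 1-Lipschitz. This property takes the place of a doubling condition on $F$.

**Lemma 3.1.** *Let $F$ be any distribution and let $t\in(0,1)$.*

*(i) There is a set $Z$ with $1\le|Z|\le6^{2s}J(t)/t$ and $\operatorname{dist}(x,Z)\le6h_t(x)$ for every $x$.*

*(ii) There are finitely many points $x_j$, with radii $r_j=h_t(x_j)$, such that the cubes $B(x_j,r_j/2)$ are disjoint and*

$$\max_j\ell(r_j)F(B(x_j,r_j/2))\le t,\qquad \sum_j\ell(r_j)F(B(x_j,r_j/2))\le4^sJ(t),$$

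$$\sum_j\ell(r_j)F(B(x_j,r_j/4))\ge cJ(t).$$

*Proof.* Write $h=h_t$ and $h_*=\inf h>0$.

(i) For $k=0,1,\dots$ in turn, add to $Z$ a maximal collection of points with $2^kh_*\le h(z)<2^{k+1}h_*$ that keeps the cubes $B(z,2h(z))$, $z\in Z$, disjoint. By maximality, every $x$ has a point $z(x)\in Z$ with $h(z(x))\le2h(x)$ and $\|x-z(x)\|_\infty\le6h(x)$.

Let $z\in Z$ and $y\in B(z,h(z))$. If $z(y)=z$, then $h(y)\ge h(z)/2$. Otherwise $z(y)\notin B(z,2h(z))$, so $6h(y)>h(z)$. In both cases $h(y)\ge h(z)/6$. Therefore

$$J(t)\ge\sum_{z\in Z}\ell(h(z)/6)F(B(z,h(z)))\ge6^{-2s}t|Z| .$$

(ii) Take a maximal family of points $x_j$ for which the cubes $B(x_j,r_j/10)$ are disjoint. It is countable. Every $x$ satisfies $\|x-x_j\|_\infty\le(h(x)+r_j)/10$ for some $j$. The Lipschitz property then gives $\|x-x_j\|_\infty\le2r_j/9$, so the cubes $B(x_j,r_j/4)$ cover $\mathbb R^q$. Since $h\le5r_j/4$ on the $j$th of them,

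$$J(t)\le(5/4)^{2s}\sum_j\ell(r_j)F(B(x_j,r_j/4)).$$

If $B(x_j,r_j/2)$ meets $B(x_k,r_k/2)$, then $1/3\le r_k/r_j\le3$. By a volume comparison, each of these cubes meets at most $C$ others. The family therefore splits into at most $C+1$ disjoint subfamilies. A finite part of one subfamily satisfies the third inequality.

The second inequality holds because $h\ge r_j/2$ on $B(x_j,r_j/2)$. The first follows by letting $r\uparrow r_j$ in $\ell(r)F(B(x_j,r))<t$. ∎

Part (i) gives $\Phi_n\le C\{J(t)+n^{-1}\sqrt{J(t)/t}\}$ for every $t$. Hence

$$\Phi_n(F)\le C\,\Psi_n(F).\tag{3}$$

We also need an approximation space. Given a finite set $Z$, assign each $x$ with $\ell(\operatorname{dist}(x,Z))<1$ to its nearest point of $Z$, breaking ties by a fixed order. This defines $|Z|$ cells. Let $\mathcal V(Z)$ be spanned by $w_1,\dots,w_p$ and by the polynomials of degree at most $m$ restricted to single cells. Then

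$$\dim\mathcal V(Z)\le D|Z|,\qquad D=\binom{m+q}{q}+p .$$

Approximate $\delta$ by its Taylor polynomial at $z$ on the cell of $z$, and by zero outside the cells. This shows that for every $f_\theta$ in (2) there is $v\in\mathcal V(Z)$ with

$$(f_\theta(x)-v(x))^2\le C\,\ell(\operatorname{dist}(x,Z))\quad\text{for all }x.\tag{4}$$

### 3.2. Minimax theory

**Theorem 3.2.** *Let Assumptions 1–2 hold. For every distribution $F$ on $\mathbb R^q$, all $s,L>0$ and every $n\ge2$,*

$$c\,\Phi_n(F)\le\rho_n(F)^2+\frac1n\le C\,\Phi_n(F).$$

*The same bounds hold with $\Psi_n(F)$ in place of $\Phi_n(F)$.*

If the support of $F$ is infinite, then $V_N>0$ for all $N$. In that case $n\Phi_n\to\infty$ and the term $1/n$ is negligible. The term is needed because the model may be saturated on a finite support.

*Proof.* By (3) and $\Phi_n\ge1/n$, it suffices to prove $\rho_n^2\le C\Phi_n$ and $\Psi_n\le C(\rho_n^2+1/n)$.

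**(a) Upper bound.** Choose $Z$, of size $N$, with $\mathbb E\,\ell(\operatorname{dist}(X,Z))+\sqrt N/n\le2\Phi_n$. Let $e(x)$ be the vector formed by an orthonormal basis of $\mathcal V(Z)$ in $L^2(F)$. Put

$$\xi_i(\theta)=(Y_i-g(X_i,\theta))e(X_i),\qquad T(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\xi_i(\theta)'\xi_j(\theta).$$

The mean $\mu(\theta)=\mathbb E\xi_1(\theta)$ is the coefficient vector of the projection of $f_\theta$ on $\mathcal V(Z)$. By (4),

$$|\mu(\theta)|^2\ge\|f_\theta\|^2-C\Phi_n .\tag{5}$$

By (2), $\xi_i(\theta)-\mu(\theta)=\sum_a\nu_a\eta_i^a$. Here $\eta_i^0$ is the centred version of $(u_i+\delta(X_i))e(X_i)$, and $\eta_i^a$ is that of $w_a(X_i)e(X_i)$ for $a\ge1$. Each has covariance matrix at most twice the identity. We have

$$T(\theta)-|\mu(\theta)|^2=2\sum_a\nu_a\,\mu(\theta)'\Big[\frac1n\sum_i\eta_i^a\Big]+\sum_{a,b}\nu_a\nu_b\Big[\frac1{n(n-1)}\sum_{i\ne j}(\eta_i^a)'\eta_j^b\Big].$$

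All the vectors $\mu(\theta)$ lie in one subspace of dimension at most $p+1$. The projection of the first bracket on that subspace has second moment at most $2(p+1)/n$. The second bracket has second moment at most $8DN/\{n(n-1)\}$. Neither bracket depends on $\theta$. By Markov's inequality, with probability at least $1-\alpha$,

$$\big|T(\theta)-|\mu(\theta)|^2\big|\le C_1\Big(\frac{|\mu(\theta)|}{\sqrt n}+\frac{\sqrt N}n\Big)\quad\text{for all }\theta\in\Theta .\tag{6}$$

Reject when $\inf_\theta T(\theta)>C_1\sqrt N/n$. Under $H_0$ we have $\mu(\theta_0)=0$, so the test accepts on the event (6). Under $H_1(\rho)$, (5) and (6) give $\inf_\theta T(\theta)\ge\rho^2/2-C\Phi_n$. So the test rejects on that event once $\rho^2$ is a large enough multiple of $\Phi_n$.

**(b) Lower bound.** We may assume $n\Psi_n\ge C_2$ for a large constant $C_2$, since otherwise $\Psi_n\le C_2/n$. Set $t=2/(n^2\Psi_n)<1$. The definition of $\Psi_n$ gives $J:=J(t)\ge\Psi_n/2$.

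Take the points of Lemma 3.1(ii), independent uniform signs $\epsilon_j$, and a small constant $\kappa$. Define

$$\delta_j(x)=a\sqrt{\ell(r_j)}\;\psi\Big(\frac{x-x_j}{r_j}\Big),\qquad\delta_\epsilon=\sum_j\epsilon_j\delta_j,\qquad a^2=\frac{\kappa\Psi_n}{J}\le2\kappa .$$

The $\delta_j$ have disjoint supports, and $\sqrt{\ell(r_j)}\le 1\wedge Lr_j^s$. So $\delta_\epsilon\in\mathcal H(s,L)$ and $\sup|\delta_\epsilon|\le1/2$ when $\kappa$ is small. With $b_j=\|\delta_j\|^2$, the lemma gives

$$\sum_jb_j\ge ca^2J=c\kappa\Psi_n,\qquad\max_jb_j\le a^2t,\qquad n^2\sum_jb_j^2\le4^sn^2a^4tJ\le4^{s+1}\kappa^2 .$$

Let $\Pi$ be the projection in $L^2(F)$ on the span of $w_1,\dots,w_p$. The $\delta_j$ are orthogonal, so

$$\mathbb E_\epsilon\|\Pi\delta_\epsilon\|^2=\sum_j\|\Pi\delta_j\|^2\le p\max_jb_j .\tag{7}$$

The ratio of this bound to $\|\delta_\epsilon\|^2=\sum_jb_j$ is at most $Ct/J\le C/C_2^2$. Hence, with probability at least $1-C/C_2^2$, the function $g(\cdot,\theta_0)+\delta_\epsilon$ satisfies $H_1(\rho)$ with $\rho^2=c\kappa\Psi_n/2$.

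Let $Y=g(X,\theta_0)+\zeta$ with $\zeta\in\{-1,1\}$. Take $\mathbb E(\zeta\mid X)=0$ under the null and $\mathbb E(\zeta\mid X)=\delta_\epsilon(X)$ under the alternative. Assumption 1 holds in both cases. The likelihood ratio of the mixture is $\mathcal L=\mathbb E_\epsilon\prod_i(1+\zeta_i\delta_\epsilon(X_i))$, and under the null

$$\mathbb E\mathcal L^2=\mathbb E_{\epsilon,\epsilon'}\Big(1+\sum_j\epsilon_j\epsilon_j'b_j\Big)^n\le\prod_j\cosh(nb_j)\le\exp(4^{s+1}\kappa^2).$$

For any test, the two maximal error probabilities therefore sum to at least $1-(\mathbb E\mathcal L^2-1)^{1/2}-C/C_2^2$. This exceeds $2\alpha$ when $\kappa$ is small and $C_2$ is large. So $\rho_n^2\ge c\kappa\Psi_n/2$. ∎

**Remark 1 (On the role of small ball probabilities).** If $F(B(x,h))$ is continuous in $h$, then $J(t)/t=\mathbb E[1/F(B(X,h_t(X)))]$. The proof then gives

$$\rho_n(F)^2+\frac1n\asymp\inf_t\bigg\{\mathbb E\,\ell(h_t(X))+\frac1n\Big(\mathbb E\frac1{F(B(X,h_t(X)))}\Big)^{1/2}\bigg\}.$$

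So the rate involves the mean *reciprocal* small ball probability at a local bandwidth. This quantity emphasizes the sparse parts of the design, whereas $r(h)$ emphasizes the dense parts.

### 3.3. Classes of distributions

Consider finitely many contracting similarities $S_i$, at least two, with ratios $c_i$. Assume that the images of their attractor are disjoint. Given positive probabilities $\omega_i$, we call the solution of $F=\sum_i\omega_iF\circ S_i^{-1}$ a *separated self-similar law*. Define $d_s$ by

$$\sum_i(\omega_ic_i^{2s})^{d_s/(2s+d_s)}=1 .\tag{8}$$

This is the quantization dimension of order $2s$ of Graf and Luschgy [9, Section 14]. We call $F$ *multifractal* unless $\omega_i=c_i^d$ for some $d$ and all $i$.

**Corollary 3.3.** *Let Assumptions 1–2 hold, fix $F$ and $L$, and let $n\to\infty$.*

*(i) Suppose $s\ge1/2$ and $X$ has a finite moment of some order above $2s$. If $F$ has a non-trivial absolutely continuous component, then $\rho_n(F)\asymp n^{-2s/(4s+q)}$. Otherwise $\rho_n(F)=o(n^{-2s/(4s+q)})$.*

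*(ii) If $F$ is a separated self-similar law, then $\rho_n(F)\asymp n^{-2s/(4s+d_s)}$.*

*(iii) If $F$ is a finite mixture of laws $F_i$ with positive weights, then $\Phi_n(F)\asymp\max_i\Phi_n(F_i)$.*

Thus adding a singular component cannot improve the optimal rate. The hardest component of a mixture decides it.

**Example 1 (A weighted Cantor law).** Take $c_1=c_2=1/3$, $(\omega_1,\omega_2)=(0.9,0.1)$ and $s=1$. The exponent of $r(h)$ is $0.181$, the Hausdorff dimension of $F$ is $0.296$, and the dimension of its support is $0.631$. None of these gives the rate. Equation (8) gives $d_1\approx0.537$, so the exponent of $\rho_n(F)$ is approximately $-0.441$.

### 3.4. Specification testing when the distribution is unknown

The test in Theorem 3.2 uses $F$. A natural substitute is an empirical projection matrix with its diagonal deleted, which removes the unknown error variances [6]. But deleting the diagonal also removes the signal at observations of high leverage. Related work assumes that all leverages are below one half [5], and a general $F$ gives no such bound. We instead pass the observations of high leverage to successively coarser projections.

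For $I\subseteq\{1,\dots,n\}$ define

$$E_M(I)=\min_Z\sum_{i\in I}\ell(\operatorname{dist}(X_i,Z)),$$

where $Z$ ranges over non-empty subsets of $\{X_i:i\in I\}$ with at most $M$ points. Put $E_M(\emptyset)=0$. Moving each point of an arbitrary set to its nearest sample point shows that

$$E_M(I)\le4^s\sum_{i\in I}\ell(\operatorname{dist}(X_i,Z))\quad\text{for every }Z\subset\mathbb R^q\text{ with }1\le|Z|\le M.\tag{9}$$

The weights are built as follows, with ties broken by a fixed rule.

1. Let $I_0=\{1,\dots,n\}$. Let $\hat N=2^{\hat k}$ minimize $E_N(I_0)+\sqrt N$ over $N\in\{1,2,4,\dots\}$.
2. For $k=0,\dots,\hat k$, put $M_k=2^{-k}\hat N$ and let $Z_k$ attain $E_{M_k}(I_k)$. Let $P_k$ be the orthogonal projection on $\{(v(X_i))_{i\in I_k}:v\in\mathcal V(Z_k)\}$, padded with zeros to an $n\times n$ matrix. If $I_k$ is empty, take $P_k=0$. Set $I_{k+1}=\{i:(P_k)_{ii}>1/2\}$.
3. Put $W=\sum_{k=0}^{\hat k}(P_k-\operatorname{diag}P_k)$.

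The test rejects when

$$\inf_{\theta\in\Theta}\sum_{i\ne j}W_{ij}\,(Y_i-g(X_i,\theta))(Y_j-g(X_j,\theta))>\sqrt{2/\alpha}\;\|W\|_{\rm Fr}.\tag{10}$$

**Lemma 3.4.** *For every sample, $\|W\|_{\rm Fr}\le4(D\hat N)^{1/2}$ and $\|W\|_{\rm op}\le\hat k+1$. For every $f_\theta$ in (2), the vector $f=(f_\theta(X_i))_{i\le n}$ satisfies*

$$f'Wf\ge\tfrac12|f|^2-C\Big(1+\sum_{k=0}^{\hat k}E_{M_k}(I_k)\Big).$$

*Proof.* The matrix $P_k-\operatorname{diag}P_k$ has operator norm at most one and squared Frobenius norm at most $\operatorname{tr}P_k\le DM_k$. Summing over $k$ gives the norm bounds. The trace bound also gives

$$|I_{k+1}|\le2DM_k .\tag{11}$$

By (4), $f'P_kf\ge\sum_{i\in I_k}f_i^2-CE_{M_k}(I_k)$. Hence

$$f'(P_k-\operatorname{diag}P_k)f\ge\sum_{i\in I_k}\big(1-(P_k)_{ii}\big)f_i^2-CE_{M_k}(I_k)\ge\tfrac12\sum_{i\in I_k\setminus I_{k+1}}f_i^2-CE_{M_k}(I_k).$$

Now sum over $k$. The only indices left out are those of $I_{\hat k+1}$. There are at most $2D$ of them, and $|f_i|\le1+2p$. ∎

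The next condition controls the approximation error of the coarser projections.

**Assumption 3.** There are a constant $A$ and a Borel set $\mathcal X$ with $F(\mathcal X)\ge1-1/n$ such that the following holds. For every integer $M\ge n\Phi_n(F)$, the set $\mathcal X$ can be covered by $M$ cubes of a common radius $h$ with $L^2h^{2s}\le A/\sqrt M$.

If $s\ge q/4$, **every** distribution on $[0,1]^q$ satisfies Assumption 3 with $A=L^2$, because $M$ cubes of radius $M^{-1/q}$ cover $[0,1]^q$. In any dimension, it holds for all laws on a set with covering numbers $O(h^{-d})$, $d\le4s$. It also holds for non-degenerate Gaussian regressors when $s>q/4$, by taking for $\mathcal X$ a cube of radius $O(\sqrt{\log n})$.

**Theorem 3.5.** *Let Assumptions 1–2 hold. The test (10) has level $\alpha$ for every $F$ and every $n$. If Assumption 3 also holds, the test separates at $(F,\rho)$ whenever*

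$$\rho^2\ge C(1+A)\,\Phi_n(F).$$

So for $s\ge q/4$ one test is optimal, up to a constant, at each distribution on the cube. The threshold cannot be lowered.

**Theorem 3.6.** *Let Assumptions 1–2 hold, let $s<q/4$ and fix $L$. There is $c_L>0$ such that, for all large $n$, no single test separates at $(F,\,c_Ln^{-3s/(2q+4s)})$ for all absolutely continuous $F$ on $[0,1]^q$.*

By Theorem 3.2, $\rho_n(F)=O(n^{-2s/(4s+q)})$ uniformly over these $F$. When $s<q/4$ we have $3s/(2q+4s)<2s/(4s+q)$, so not knowing $F$ costs a power of $n$. In the proof, small clusters at unknown locations carry no signal but produce most of the close pairs.

Knowledge of the smoothness is much less costly to give up.

**Corollary 3.7.** *Let Assumptions 1–2 hold, with $\mathbb E(e^{u^2}\mid X)\le2$ and $n\ge16$. Fix $0<s_-<s_+$ and put $z=\log\log n$. There is a level $\alpha$ test, using none of $F$, $s$ and $L$, with the following property. For all $s\in[s_-,s_+]$, $L\in[1/n,n]$ and $F$ satisfying Assumption 3, its power against $H_1(\rho)$ is at least $1-\alpha$ whenever*

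$$\rho^2\ge C'(1+A)\Big[\inf_N\Big\{V_N(F)+\frac{\sqrt{zN}}n\Big\}+\frac{z^{3/2}}n\Big].$$

*Here $C'$ depends only on $(q,s_-,s_+,p,\alpha)$.*

For regular densities this is the adaptive rate of Horowitz and Spokoiny [12].

### 3.5. The kernel statistic with a single bandwidth

Take the null hypothesis $\bar g=0$, with $u\sim N(0,1)$ independent of $X$. Let $K$ be a product kernel as in [15, Assumption 3], such as the Epanechnikov kernel. With $K_{ij}=K((X_i-X_j)/h_n)$, the statistic of [15, 22] is $\hat\tau_n=n\hat I_n/\hat\sigma_n$, where

$$\hat I_n=\frac1{n(n-1)}\sum_{i\ne j}K_{ij}Y_iY_j,\qquad\hat\sigma_n^2=\frac2{n(n-1)}\sum_{i\ne j}K_{ij}^2Y_i^2Y_j^2 .$$

**Theorem 3.8.** *Consider either of the following cases.*

*(i) $F$ is a non-trivial mixture of the uniform law on a cube and a compactly supported Ahlfors–David regular law of dimension $d\in(0,q)$. The sequence $\gamma_n>0$ satisfies $\gamma_n=o(n^{-2s/(4s+2q-d)})$.*

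*(ii) $F$ is a multifractal separated self-similar law, and $\gamma_n=n^{-2s/(4s+d_s)+\varepsilon}$ for a small enough $\varepsilon=\varepsilon(F,s)>0$.*

*For every bandwidth sequence with $h_n\downarrow0$ and $nh_n^q\uparrow\infty$, there are $\delta_n\in\mathcal H(s,L)$, with $\|\delta_n\|\ge\gamma_n$ for large $n$, such that $\hat\tau_n\to_dN(0,1)$ under $\bar g=\delta_n$.*

Thus the limiting power equals the size at distances that exceed $\rho_n(F)$ by a power of $n$. In case (i) the optimal rate corresponds to dimension $q$, while the kernel test does no better than in dimension $2q-d$.

**Example 2 (Singular contamination).** Let $s=1$. The simulations in [15] mix the uniform law on a square with the Sierpiński measure. The optimal exponent is $1/3$, and that of the kernel test is at most $0.312$. If the uniform law on $[0,1]^4$ is mixed with the uniform law on a segment, the two values are $1/4$ and $2/11$. The test (10) attains the optimal exponent in both cases.

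## 4. Discussion

Up to constants, the law of the regressors affects the attainable separation only through its quantization errors. When $s\ge q/4$ and the support is bounded, a test can recover what it needs of this information from the sample.

Several questions remain open here. We have not determined sharp constants, and the critical value in (10) is conservative. For $s<q/4$, Theorem 3.2 gives the rate for known $F$, but for unknown $F$ we prove only a lower bound. Finally, Assumption 2 confines the model to a bounded subset of a finite-dimensional linear space, so general nonlinear models need a separate argument.

---

# Supplement

## S1. An auxiliary lemma

We work in the setting of Section 3.5. Let $U_n$ and $S_n$ denote $\hat I_n$ and $\hat\sigma_n^2$ computed with $u_i$ in place of $Y_i$. Suppose that $F$ has no atoms and that, as $h\downarrow0$,

$$r(h)=O(r(h/2)),\qquad\mathbb E\big[F(B(X,h))^3\big]=o(r(h)^2).\tag{S1}$$

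Then [15, Lemma 3.5, Theorem 3.8 and the proof of Theorem 3.9] give two facts. First, $nU_n/\sqrt{S_n}\to_dN(0,1)$. Second, $S_n/r(h_n)$ is bounded away from zero and infinity in probability.

**Lemma S1.** *Let $F$ be as above. For each $n$, let $\psi_j$ be finitely many functions with values in $[0,1]$ and disjoint supports $G_j$, where $F(G_j)\le\pi$. Put*

$$r_G(h)=\sum_j\mathbb P(X_1,X_2\in G_j,\ \|X_1-X_2\|_\infty\le h).$$

*Suppose that*

$$a\to0,\qquad na^2\pi\to0,\qquad na^2r_G(h_n)/\sqrt{r(h_n)}\to0 .$$

*Then there are signs $\epsilon_j$ such that $\hat\tau_n\to_dN(0,1)$ under $\bar g=\delta:=a\sum_j\epsilon_j\psi_j$.*

*Proof.* Constants may depend on $K$. Write $r=r(h_n)$ and $r_G=r_G(h_n)$. The difference $\hat I_n-U_n$ is a U-statistic with kernel $H=K_{12}(Y_1Y_2-u_1u_2)$. For fixed signs, Hoeffding's decomposition gives

$$\mathbb E(\hat I_n-U_n)^2\le(\mathbb EH)^2+\frac4n\,\mathbb E\big[\mathbb E(H\mid X_1,u_1)^2\big]+\frac{2\,\mathbb EH^2}{n(n-1)} .$$

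Here $\mathbb EH^2\le Ca^2r$. We average the other two terms over uniform signs.

First, $\mathbb EH=a^2\sum_{j,l}\epsilon_j\epsilon_l\kappa_{jl}$, where $\kappa_{jl}=\mathbb E[K_{12}\psi_j(X_1)\psi_l(X_2)]$. These numbers satisfy

$$0\le\kappa_{jl}\le C\pi^2,\qquad\sum_{j,l}\kappa_{jl}\le Cr,\qquad\sum_j\kappa_{jj}\le Cr_G .$$

So the average of $(\mathbb EH)^2$ is at most $Ca^4(r_G^2+\pi^2r)$.

Second, $\mathbb E(H\mid X_1,u_1)=Y_1\int K((X_1-y)/h_n)\delta(y)\,dF(y)$. The average of its second moment is at most

$$Ca^2\,\mathbb E\sum_jF(G_j\cap B(X_1,h_n))^2\le Ca^2\pi r .$$

For some choice of signs, therefore,

$$\frac{n^2}{r}\,\mathbb E(\hat I_n-U_n)^2\le C\Big\{\frac{(na^2r_G)^2}{r}+(na^2\pi)^2+na^2\pi+a^2\Big\}\to0 .$$

Also $\mathbb E|\hat\sigma_n^2-S_n|\le Car=o(r)$. Hence $\hat\tau_n=nU_n/\sqrt{S_n}+o_{\mathbb P}(1)$. ∎

## S2. Proofs

For a self-similar law and a finite word $v$, let $c_v$ and $\omega_v$ be the products of the ratios and of the probabilities along $v$. The corresponding image of the attractor is called a cylinder. It has mass $\omega_v$ and diameter of order $c_v$. By separation, its distance from the rest of the attractor is at least a constant times $c_v$.

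### S2.1. Corollary 3.3

If $V_N\asymp N^{-2s/d}$, then (1) gives $\Phi_n\asymp n^{-4s/(4s+d)}$. If $V_N=o(N^{-2s/d})$, it gives $\Phi_n=o(n^{-4s/(4s+d)})$. So it suffices to estimate $V_N$.

(i) We use Zador's theorem [9, Theorem 6.2]. Under the moment condition, $N^{2s/q}\inf_{|Z|\le N}\mathbb E\operatorname{dist}(X,Z)^{2s}$ has a finite limit. The limit is positive exactly when $F$ has an absolutely continuous component. This gives the upper bounds on $V_N$. For the lower bound, apply the theorem to $F$ conditioned on a bounded cube that carries absolutely continuous mass. On that cube the truncation in $\ell$ costs only a constant.

(ii) We recall the argument of [9]. Put $\tau=d_s/(2s+d_s)$, and stop each word when $\omega_vc_v^{2s}$ first falls below $t$. The numbers $(\omega_vc_v^{2s})^\tau$ sum to one over the stopped words, so there are $M\asymp t^{-\tau}$ of them.

Placing one point in each cylinder gives $V_M=O(Mt)$. The cylinders have disjoint neighbourhoods with radii of order $c_v$, and any set of at most $M/2$ points misses half of these. So $V_{\lfloor M/2\rfloor}$ is at least a constant times $Mt$. Hence $V_N\asymp N^{1-1/\tau}=N^{-2s/d_s}$.

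(iii) If $F=\sum_{i=1}^k\lambda_iF_i$, then $V_N(F)\ge\lambda_iV_N(F_i)$ for each $i$, and $V_{N_1+\dots+N_k}(F)\le\sum_i\lambda_iV_{N_i}(F_i)$. Substitute these bounds in (1). ∎

### S2.2. Theorem 3.5

The matrix $W$ is symmetric, has zero diagonal and depends only on the regressors. Conditionally on them, $u'Wu$ has mean zero and variance at most $2\|W\|_{\rm Fr}^2$. Under $H_0$ the left side of (10) is at most $u'Wu$. Chebyshev's inequality gives the level.

Now suppose that $H_1(\rho)$ holds, and write $f=(f_\theta(X_i))_{i\le n}$. For a suitable $C$, each of the following events has probability at least $1-\alpha/5$:

- (a) $E_{\hat N}(I_0)+\hat N^{1/2}\le Cn\Phi_n$.
- (b) At most $5/\alpha$ of the $X_i$ lie outside $\mathcal X$.
- (c) $u'Wu\ge-C\|W\|_{\rm Fr}$.
- (d) $|u'Wf|\le C(\hat k+1)|f|$ for all $\theta$.
- (e) $|f|^2\ge n\|f_\theta\|^2-C\sqrt n\,\|f_\theta\|$ for all $\theta$.

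For (a), apply (9) to a nearly optimal set in (1), round its size up to a power of two, and use Markov's inequality. Events (b) and (c) follow from the Markov and Chebyshev inequalities.

For (d), the vectors $Wf$ lie in a subspace of dimension at most $p+1$ that is determined by the regressors. The projection of $u$ on that subspace has second moment at most $p+1$, and $|Wf|\le(\hat k+1)|f|$.

For (e), let $(e_l)$ be an orthonormal basis of the span of $w_0,\dots,w_p$ in $L^2(F)$. Write $f_\theta=\sum_l\beta_le_l$, so that $|\beta|=\|f_\theta\|$. By (2), $f_\theta^2=\sum_{a,l}\nu_a\beta_l\,w_ae_l$. The sample mean of each $w_ae_l$ has variance at most $1/n$, which gives (e).

Work on the intersection of these events. For $k\ge1$, (11) gives $|I_k|\le4DM_k$. If $M_k<n\Phi_n$, we use the bound $E_{M_k}(I_k)\le|I_k|$. Otherwise (9), (b) and Assumption 3 give

$$E_{M_k}(I_k)\le4^s\big(4DA\sqrt{M_k}+5/\alpha\big).$$

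Summing the two geometric series and using (a), we obtain

$$\sum_{k=0}^{\hat k}E_{M_k}(I_k)\le C\big(n\Phi_n+A\hat N^{1/2}+\hat k\big)\le C(1+A)n\Phi_n .$$

By Lemma 3.4, (c) and (d), for every $\theta$,

$$(f+u)'W(f+u)\ge\tfrac12|f|^2-C(\hat k+1)|f|-C(1+A)n\Phi_n .$$

We have $(\hat k+1)^2\le C\hat N^{1/2}\le Cn\Phi_n$, and (e) gives $|f|^2\ge n\rho^2/2-C$. So the left side of (10) is at least $n\rho^2/8-C(1+A)n\Phi_n$. The right side is at most $Cn\Phi_n$, and the claim follows. ∎

### S2.3. Theorem 3.6

Let $k=\lceil n^{3/(2q+4s)}\rceil$, $N=k^q$ and $\lambda=n/N$. Since $s<q/4$, we have $\lambda\to0$. Divide $[0,1]^q$ into $N$ equal cubes with centres $z_j$.

Independently, call cube $j$ *heavy* with probability $\lambda$ and *light* otherwise. Put $\Lambda_j=1$ for a heavy cube and $\Lambda_j=\lambda$ for a light one, and let $\Lambda=\sum_j\Lambda_j$. Let $F$ spread the mass $\Lambda_j/\Lambda$ uniformly over $B(z_j,1/(4k))$. Since $\mathbb E\Lambda=(2-\lambda)n$ and $\operatorname{Var}\Lambda\le n$, we have $\Lambda/n\to2$ in probability.

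Use this random $F$ under both hypotheses, with the binary responses from the proof of Theorem 3.2. Under the alternative, take independent uniform signs $\epsilon_j$ and

$$\delta(x)=a\sum_{j\text{ light}}\epsilon_j\psi(k(x-z_j)),\qquad a=\kappa k^{-s}.$$

For small $\kappa$ this function lies in $\mathcal H(s,L)$. Moreover $\|\delta\|^2/a^2\to1/2$ in probability. By (7), its squared distance from the span of the $w_a$ exceeds $a^2/4$ with probability tending to one.

Suppose that a test separates at $(F,a/2)$ for all these $F$. Draw a Poisson($\Lambda$) number of observations, which exceeds $n$ with probability tending to one. Order them at random and apply the test to the first $n$. This distinguishes the two mixtures with total error at most $2\alpha+o(1)$. We show that this is impossible.

In both Poisson mixtures the data from different cubes are independent. The counts and the design points have the same law under both. Let $P_b$ be the probability that a given cube contains $b$ observations. Let $Q_b$ be the probability that it contains $b$ observations and is light. Then

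$$Q_b\le\lambda^b/b!,\qquad P_b\ge\lambda e^{-1}/b! .$$

Given $b$ observations, the likelihood ratio of the responses in that cube is

$$1+\frac{Q_b}{P_b}\Big(\mathbb E_\epsilon\prod_{i=1}^b(1+a\epsilon\zeta_i)-1\Big).$$

Under the null the bracket has mean zero and second moment $\sum_{l\ge2,\ l\text{ even}}\binom bl a^{2l}$. This vanishes for $b\le1$ and is at most $2^ba^4$ otherwise. So the chi-square divergence for one cube is at most

$$\sum_{b\ge2}\frac{Q_b^2}{P_b}\,2^ba^4\le e\,a^4\sum_{b\ge2}\frac{2^b\lambda^{2b-1}}{b!}\le e^3a^4\lambda^3 .$$

Since $Na^4\lambda^3=\kappa^4n^3k^{-4s-2q}\le\kappa^4$, the total divergence is at most $\exp(e^3\kappa^4)-1$. For small $\kappa$, this contradicts a total error of $2\alpha+o(1)$. Finally, $a\asymp n^{-3s/(2q+4s)}$. ∎

### S2.4. Corollary 3.7

Consider the pairs $s'=s_-(1+1/\log n)^i\le s_+$ and $L'=2^j/n\le n$, for integers $i,j\ge0$. There are $O(\log^2n)$ of them. For each pair, construct $W$ with $\ell'(h)=1\wedge L'^2h^{2s'}$ and with polynomials of degree $\lceil s_+\rceil-1$. In step 1, use the penalty $\sqrt{zN}$ in place of $\sqrt N$.

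Reject if, for some pair, the left side of (10) exceeds $C_3(\sqrt z\,\|W\|_{\rm Fr}+z\|W\|_{\rm op})$. The Hanson–Wright inequality [20], applied conditionally on the regressors, states that

$$\mathbb P\big(u'Wu>C_0(\sqrt x\,\|W\|_{\rm Fr}+x\|W\|_{\rm op})\big)\le2e^{-x}$$

for a universal constant $C_0$. A union bound gives level $\alpha$ when $C_3$ is large.

For the power, take the pair with $s'\le s<s'(1+1/\log n)$ and $L'\le L<2L'$. Where $L^2h^{2s}\in[1/n,1]$ we have $h^{2s}\in[n^{-3},n^2]$, so $\ell(h)$ and $\ell'(h)$ agree there up to an absolute factor. By monotonicity,

$$\ell\le C(\ell'+1/n),\qquad\ell'\le C(\ell+1/n)$$

everywhere. The terms $1/n$ add at most $C(\hat k+1)$ to the approximation errors in Lemma 3.4 and Section S2.2.

The argument of Section S2.2 now applies with $\inf_N\{V_N+\sqrt{zN}/n\}$ in place of $\Phi_n$ in the bounds. The new critical value is controlled by

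$$z\|W\|_{\rm op}\le Cz\hat N^{1/4}\le C\big((z\hat N)^{1/2}+z^{3/2}\big).$$

This gives the stated separation. ∎

### S2.5. Theorem 3.8

**(i)** By [15, Lemma 3.7], $r(h)\asymp h^d$ and (S1) holds. The support of the singular component is closed and Lebesgue null, so some subcube of the uniform component avoids it.

Divide this subcube into cubes of side $\lambda$, place a rescaled copy of $\psi$ in each, and take $a=\kappa\lambda^s$. For small $\kappa$, every signed sum $\delta$ lies in $\mathcal H(s,L)$ and has $\|\delta\|\asymp\lambda^s$. Choose $\lambda\asymp\gamma_n^{1/s}$ so that $\|\delta\|\ge\gamma_n$.

Here $\pi=O(\lambda^q)$ and $r_G(h)=O((h\wedge\lambda)^q)$. So both $na^2\pi$ and $na^2r_G(h_n)/\sqrt{r(h_n)}$ are $O(n\lambda^{2s+q-d/2})$, which tends to zero. Lemma S1 applies.

**(ii)** Define $d$ by $\sum_i\chi_i=1$, where $\chi_i=\omega_i^2c_i^{-d}$. With Euclidean balls in place of cubes, separation gives $r(h)=\sum_i\omega_i^2r(h/c_i)$ for small $h$. It follows that $r(h)\asymp h^d$ in either norm.

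A cube of radius $h$ meets the attractor in a bounded number of cylinders with $c_v\asymp h$. For these, $\omega_v^2=\chi_vc_v^d=o(h^d)$ uniformly. Thus $\sup_xF(B(x,h))^2=o(r(h))$, and (S1) holds.

Put $\tau=d_s/(2s+d_s)$ and $\vartheta_i=(\omega_ic_i^{2s})^\tau$. By (8), $\vartheta$ is a probability vector. If $\vartheta=\chi$, then $\omega_i$ is a fixed power of $c_i$. Since $F$ is multifractal, $\vartheta\ne\chi$.

Consider the $N$ words of length $k$ with prescribed letter counts $k\vartheta_i+O(1)$. Their cylinders have a common ratio $\lambda$ and a common mass $\pi$. Let

$$t=\pi\lambda^{2s},\qquad b=-\sum_i\vartheta_i\log(\omega_ic_i^{2s}),\qquad2\eta=\sum_i\vartheta_i\log(\vartheta_i/\chi_i)>0 .$$

The entropy of $\vartheta$ is $\tau b$, so Stirling's formula gives

$$t=e^{-bk+o(k)},\qquad N=e^{\tau bk+o(k)},\qquad N\pi^2\lambda^{-d}=e^{-2\eta k+o(k)} .$$

Mollify the indicators of small neighbourhoods of these cylinders, at a scale proportional to $\lambda$. By separation, this gives functions $\psi_j$ with disjoint supports, each equal to one on its cylinder and zero on the rest of the attractor. With $a=\kappa\lambda^s$ and $\kappa$ small, every signed sum $\delta$ lies in $\mathcal H(s,L)$ and has $\|\delta\|^2=\kappa^2Nt$.

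Self-similarity gives $r_G(h)=O\big(N\pi^2(1\wedge h/\lambda)^d\big)$. Put $b_0=(1-\tau/2)b$. Uniformly in $h\le1$,

$$\frac{a^2r_G(h)}{\sqrt{r(h)}}=O\big(t\sqrt N\,(N\pi^2\lambda^{-d})^{1/2}\big)\le e^{-(b_0+\eta)k+o(k)},\qquad a^2\pi=e^{-(b_0+\tau b/2)k+o(k)} .$$

Fix $0<\eta'<\min(\eta,\tau b/2)$ and take $k=\lceil\log n/(b_0+\eta')\rceil$. The conditions of Lemma S1 then hold, and

$$\|\delta\|^2=n^{-(1-\tau)b/(b_0+\eta')+o(1)} .$$

Since $(1-\tau)b/b_0=4s/(4s+d_s)$, this exceeds $\gamma_n^2$ for large $n$ when $\varepsilon$ is small. ∎
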